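# Pareto optimal multi-robot motion planning through jams

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks whether jams slow down the grid algorithm of Zhao and Zhu for the Pareto optimal arrival times of a robot team. For fully actuated disc robots whose goal regions are kept clear of the other robots, the answer depends on the walls. Let $\epsilon$ and $h$ be the temporal and spatial resolutions. Among finitely many convex obstacles, and hence in every polygonal room, the error of the grid solution is $O(\epsilon+h/\epsilon)$. No clearance or inward pointing condition is needed, and the bound is attained whenever some robot can travel to its goal. If walls may also be circular arcs, the error is $O(\epsilon^\theta+h/\epsilon)$, and the best exponent valid for all planar instances with $N\ge3$ robots lies between $2^{-8N}$ and $2^{2-N}$. The constants depend on the instance.

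**Index Terms**—multi-robot motion planning, Pareto optimality, convergence rate, jamming

## I. Introduction

Multi-robot motion planning seeks motions that bring every robot to its goal without collisions. When each robot minimizes its own arrival time, the solution is a Pareto front. Zhao and Zhu [1] approximate this front by set-valued value iteration on grids, extending the viability method of [2]. Their convergence theorem gives no rate.

Their scheme keeps all nodes near the safety region, including those just outside it, and so it needs no clearance. It applies even when every solution passes through a *jam*, a configuration at which no velocity opens all contacts at once. This raises the question of how much accuracy a jam costs.

In robotics and computational geometry, guarantees for discs usually exclude jams. Sampling-based planners are compared with plans that have clearance, or with limits of such plans [3], [4]. The recent approximation scheme of Agarwal, Holmgren and Steiger [5] for total path length is compared with the optimum for enlarged robots. The bounds in [4], [5] have explicit constants, but they say nothing when the robots fit exactly.

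In optimal control, state constraints are usually handled through Soner's inward pointing condition [6], which fails at a jam. Akian and Liu [7] prove first-order error bounds for minimum time problems. Under state constraints, their bounds depend on how far optimal trajectories stay from the boundary.

The geometry of non-overlapping discs has been studied in crowd modeling. Maury and Venel [8] show that the configuration space has positive reach when there are no walls. Their proof uses the positive linear independence of the contact gradients, that is, the absence of jams. Bernicot and Venel [9] observe that with obstacles the property is hard to verify and its constant can be arbitrarily small. The rates for graph approximations of geodesic distance in [10], [11] also require regularity: the inner distance must be locally close to the Euclidean one.

*Contribution statement:* We bound the distance from the grid solution of [1] to the true Pareto front, without shrinking or enlarging the robots. The robots are fully actuated, and their goals are separated as in [1].

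1. Among finitely many convex obstacles the error is $O(\epsilon+h/\epsilon)$, with or without jams. This order is exact on every nontrivial instance.
2. For every compact semialgebraic safety region the error is $O(\epsilon^\theta+h/\epsilon)$ with an explicit $\theta>0$. For $N$ discs among segments and circular arcs, $\theta\ge2^{-8N}$.
3. For each $N\ge3$, there is an instance with identical discs, one straight wall and $N-1$ circular walls whose error on fine grids is at least $10^{-3}\epsilon^{2^{2-N}}$.

Thus curved walls make the worst-case order of convergence $2^{-\Theta(N)}$. We know of no earlier rate for the true arrival times that covers jams. The proofs use classical tools from nonlinear programming and semialgebraic geometry, which are credited where they appear.

## II. Problem Formulation

Robot $i\in\{1,\dots,N\}$ has a state $x_i$ in a compact set $X_i\subseteq\mathbb R^d$ and obeys $\dot x_i\in F_i(x_i)$. Its goal region and free region are nonempty compact sets $X_i^G\subseteq X_i^F\subseteq X_i$. Put $n=Nd$, $\mathbf X=\prod_iX_i$ and $F=\prod_iF_i$. For a safety distance $\sigma>0$, the safety region is
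$$\mathbf S=\Big\{x\in\prod_iX_i^F:\ \|x_i-x_j\|\ge\sigma\text{ for } i\ne j\Big\}.$$

A *motion* is a Lipschitz solution $x:[0,\infty)\to\mathbf X$ of $\dot x\in F(x)$. It is *safe* if it stays in $\mathbf S$. Its arrival times are $t_i=\inf\{s:x_i(s)\in X_i^G\}\in[0,\infty]$.

Let $\Psi(t)=1-e^{-t}$, applied coordinatewise. The *upper set* generated by $A\subseteq[0,1]^N$ is $(A+\mathbb R^N_{\ge0})\cap[0,1]^N$. For $x\in\mathbf S$, let $E^*(x)$ be the closure of the upper set generated by the vectors $\Psi(t)$ of all safe motions from $x$. Its minimal elements form the transformed Pareto front. This is the epigraphical profile of [1], defined through trajectories as in the appendix of that paper.

The objective is to determine how fast the grid solutions approach $E^*$ on $\mathbf S$.

## III. Assumptions and Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B$ for its closed unit ball, and $s_+=\max\{s,0\}$. The Hausdorff distance $d_H$ on $[0,1]^N$ uses the maximum norm. Positive constants $C,c$ may change from line to line. They depend on the instance but not on the grid, the state or the path.

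**Assumption III.1.** There are $\rho,\mu>0$ such that:

- **(A1)** $F_i$ is $l_i$-Lipschitz with compact convex values, and $\rho\mathcal B\subseteq F_i(x_i)\subseteq M_i\mathcal B$.
- **(A2)** $\operatorname{dist}(X_i^G,X_j^F)\ge\sigma+\mu$ for $i\ne j$.

The inclusion $\rho\mathcal B\subseteq F_i(x_i)$ is full actuation, which [1] does not require. Condition (A2) is the goal separation (A9) of [1]. Put $M=(\sum M_i^2)^{1/2}$ and $l=(\sum l_i^2)^{1/2}$.

Suppose that $\mathbf S=\{x\in\mathbb R^n:g_1(x)\ge0,\dots,g_J(x)\ge0\}$ with differentiable $g_j$. A *stress* at $a\in\mathbf S$ is a nonzero vector $\lambda\ge0$ with
$$\lambda_jg_j(a)=0\ \text{ for all } j,\qquad \sum_j\lambda_j\nabla g_j(a)=0.$$
The jams are the points that carry a stress. We consider two geometric conditions.

- **(G1)** $\mathbf S$ has such a description in which each $\nabla g_j$ is locally Lipschitz, and every stress has $\lambda_j=0$ whenever $g_j$ is not convex.
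- **(G2)** $\mathbf S$ is a finite union of sets, each defined by finitely many inequalities $g\ge0$ with polynomials $g$ of degree at most $D$.

Condition (G1) is the Arrow–Hurwicz–Uzawa constraint qualification [12].

**Remark III.1.** Let $X_i$ be a box. Let $X_i^F\subseteq X_i$ be cut out by finitely many conditions $\operatorname{dist}(x_i,W)\ge r_W$, where $W$ is compact and $r_W>0$.

(a) If every $W$ is convex, then (G1) holds regardless of jams. The constraints are affine, or $\operatorname{dist}^2(x_i,W)-r_W^2$, or $\|x_i-x_j\|^2-\sigma^2$. All of these are convex with Lipschitz gradients. Polygonal obstacles are included by triangulating them.

(b) If $d=2$ and every $W$ is a point, a segment or a circular arc, then (G2) holds with $D=2$. Consider an arc with center $o$, radius $R$ and, after subdivision, angle less than $\pi$. A point $z$ is at distance at least $r$ from the arc exactly when two conditions hold. First, $z$ is that far from both endpoints. Second, either $z$ is outside the open sector of the arc or $|\|z-o\|-R|\ge r$. For a segment, use a strip in place of the sector and the distance to the supporting line.

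## IV. Algorithm Statement and Performance Guarantee

### A. Algorithm statement

We recall the scheme of [1]. The $p$-th grid is a finite product $\mathbf X^p=\prod_iX_i^p\subseteq\mathbf X$ with a node within $h_p$ of every point of $\mathbf X$. The time step is $\epsilon_p>2h_p$.

**Assumption IV.1.** $\epsilon_p\to0$ and $h_p/\epsilon_p\to0$.

We drop the index $p$ from the resolutions and set
$$\mathbf S^p=(\mathbf S+h\mathcal B)\cap\mathbf X^p,\qquad \alpha=2h+\epsilon hl+\epsilon^2lM,\qquad \kappa=(\lceil\epsilon/h\rceil-2)h .$$
Note that $\epsilon-2h\le\kappa\le\epsilon-h$.

Robot $i$ is *parked* at a node $\xi$ if $\operatorname{dist}(\xi_i,X_i^G)\le M_i\epsilon+h$. A node $\xi'\in\mathbf S^p$ is a *successor* of $\xi\in\mathbf S^p$ if $\xi_i'=\xi_i$ for the parked robots and
$$\xi_i'\in\xi_i+\epsilon F_i(\xi_i)+\alpha\mathcal B\tag{1}$$
for the others. Every node is its own successor.

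Let $\Delta_i(\xi)$ be $0$ if robot $i$ is parked and $\Psi(\kappa)$ otherwise. For a set-valued function $v$, let $E_v(\xi)$ be the upper set generated by $v(\xi)$. The Bellman operator $\mathbb G$ is given by
$$E_{\mathbb Gv}(\xi)=\Delta(\xi)+(\mathbf 1-\Delta(\xi))\circ\bigcup_{\xi'}E_v(\xi').\tag{2}$$
Here $\xi'$ ranges over the successors and $\circ$ is the coordinatewise product. As in the analysis of [1], $\mathbb G$ is applied at every node of $\mathbf S^p$.

A *grid path* is an infinite sequence $\xi^0,\xi^1,\dots$ in which each node is a successor of the previous one. Let $k_i\in\{0,1,\dots,\infty\}$ be the first index at which robot $i$ is parked. Let $E^p(\xi)$ be the closure of the upper set generated by the vectors $(\Psi(\kappa k_i))_i$ of all grid paths from $\xi$. By Lemma V.1 below, this is the limit of value iteration. The errors that correspond to the convergence statement of [1] are
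$$\operatorname{err}_p(x)=d_H\Big(E^*(x),\bigcup_{\xi\in(x+h\mathcal B)\cap\mathbf X^p}E^p(\xi)\Big),\qquad \operatorname{err}_p=\sup_{x\in\mathbf S}\operatorname{err}_p(x).$$

### B. Performance guarantee

Assumptions III.1 and IV.1 are in force from now on. The first theorem covers polygonal rooms.

**Theorem IV.1.** *If (G1) holds, then for all large $p$,*
$$\operatorname{err}_p\le C(\epsilon+h/\epsilon).$$
*Conversely, suppose that some safe motion takes a robot from outside its goal region into it. Then $\operatorname{err}_p\ge c(\epsilon+h/\epsilon)$ for all large $p$, whether or not (G1) holds.*

The second theorem allows arbitrary jams against algebraic walls.

**Theorem IV.2.** *If (G2) holds, then for all large $p$,*
$$\operatorname{err}_p\le C(\epsilon^\theta+h/\epsilon),\qquad \theta=\frac1{(n^2+1)\,D\,(6D-3)^{n-1}}.\tag{3}$$
*In the setting of Remark III.1(b), $\theta\ge2^{-8N}$.*

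The third shows that the exponent must decay exponentially in $N$.

**Theorem IV.3.** *For every $N\ge3$ there is an instance as in Remark III.1(b), with $N$ identical discs of maximal speed $1$ and common walls, and a state $x^0\in\mathbf S$ with the following properties. Some safe motion from $x^0$ brings all robots to their goals. For every sequence of grids satisfying Assumption IV.1 and all large $p$,*
$$\operatorname{err}_p(x^0)\ge10^{-3}\,\epsilon^{2^{2-N}}.$$

### C. Discussion

Consider uniform planar grids. In a polygonal room, the choice $\epsilon=\sqrt h$ used in [1] is optimal in order, and $O(\delta^{-4N})$ nodes give accuracy $\delta$. In Theorem IV.3, a fine grid with error at most $\delta$ has $h\le(10^3\delta)^{2^{N-2}}$. It therefore has at least $c\,\delta^{-N2^{N-1}}$ nodes, so the exponent of the grid size is itself exponential in $N$.

The theorems also hold, up to constants, for the output of the multi-grid algorithm of [1] if each grid receives at least $2\kappa^{-1}\ln(1/\epsilon)$ iterations. This follows from Lemma V.1, and it is more iterations than [1] requires for convergence. Lemma V.3 shows moreover that every grid path can be replaced by an exactly safe motion, with a delay of the stated order.

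The constants and the threshold for $p$ depend on the instance. Some such dependence is unavoidable, because a door that is slightly too narrow looks open on a coarse grid. Full actuation excludes nonholonomic robots and the heading-restricted controls in the experiments of [1].

## V. Analysis

The upper bounds are obtained in three steps.

Step 1: the grid error is reduced to the time that can be saved by making small jumps inside $\mathbf S$.

Step 2: under (G1), each jump is replaced by a safe motion at a cost quadratic in its length.

Step 3: under (G2), a single jump may be much more expensive. We reroute so that few jumps remain and then replace those.

Proofs are given in Section VII.

### A. From grids to chains

**Lemma V.1.** *Suppose that each $v(\xi)\subseteq[0,1]^N$ is nonempty and that its elements have $\tau_i=0$ for every robot parked at $\xi$. Then $d_H(E_{\mathbb G^mv}(\xi),E^p(\xi))\le e^{-m\kappa}$ for all $\xi\in\mathbf S^p$ and $m\ge0$.*

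The warm start of [1] has this property [1, Lemma V.2]. The next lemma shows that the grid can follow any motion that is safe at the sampling times.

**Lemma V.2.** *Let $p$ be large. Let $x(\cdot)$ be a motion with arrival times $t_i$ such that $x(k\epsilon)\in\mathbf S$ for all integers $k\ge0$. Then some grid path starts within $h$ of $x(0)$ and has $k_i\epsilon\le t_i$ for all $i$.*

Let $T(x,y)\in[0,\infty]$ be the infimum of the times in which safe motions go from $x$ to $y$. The gauge $\gamma(x,w)=\min\{s\ge0:w\in sF(x)\}$ is sublinear in $w$, and
$$\frac{\|w\|}M\le\gamma(x,w)\le\frac{\|w\|}\rho,\qquad \gamma(y,w)\le\Big(1+\frac l\rho\|x-y\|\Big)\gamma(x,w).\tag{4}$$
The last inequality holds because $F(x)\subseteq F(y)+l\|x-y\|\mathcal B\subseteq(1+l\|x-y\|/\rho)F(y)$.

**Definition V.1 (Chain order).** A *$\delta$-chain* is a sequence $y^0,\dots,y^m\in\mathbf S$ with $\|y^{k+1}-y^k\|\le\delta$. Its *duration* is $\Lambda=\sum_k\gamma(y^k,y^{k+1}-y^k)$. The set $\mathbf S$ has *chain order* $\theta\in(0,1]$ if, for all small $\delta$, every $\delta$-chain satisfies
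$$T(y^0,y^m)\le\Lambda+C\delta^\theta(1+\Lambda).$$

**Lemma V.3.** *Let $\mathbf S$ have chain order $\theta$ and let $p$ be large. For every $x\in\mathbf S$ and every grid path starting within $h$ of $x$, there is a safe motion from $x$ with*
$$t_i\le\kappa k_i+C(\epsilon^\theta+h/\epsilon)(1+\kappa k_i)\quad\text{for all } i.\tag{5}$$
*Consequently, $\operatorname{err}_p\le C(\epsilon^\theta+h/\epsilon)$.*

Both remaining steps replace jumps by curves of almost constant velocity.

**Definition V.2 (Straightness).** A Lipschitz curve $z:[0,1]\to\mathbb R^n$ from $x$ to $y$ is *$\eta$-straight* if $\|\dot z-(y-x)\|\le\eta\|y-x\|$ almost everywhere. A set $P\subseteq A$ is *$\eta$-straight in $A$* if any two of its points are joined by an $\eta$-straight curve in $A$.

**Lemma V.4.** *If $\eta\le1$ and $x,y$ are joined by an $\eta$-straight curve in $\mathbf S$, then*
$$T(x,y)\le(1+C\eta+C\|x-y\|)\,\gamma(x,y-x).$$

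### B. Convex obstacles: Theorem V.1

**Lemma V.5.** *Under (G1), $\operatorname{dist}(z,\mathbf S)\le C\max_j(-g_j(z))_+$ for all $z$ in a neighborhood of $\mathbf S$.*

This error bound is known in nonlinear programming [13], [14], and we include a short proof. Deducing positive reach from such regularity of the constraints is also familiar; compare [15].

**Theorem V.1.** *Under (G1), any two sufficiently close points $x,y\in\mathbf S$ are joined by a $C\|x-y\|$-straight curve in $\mathbf S$. The set $\mathbf S$ has chain order $1$ and positive reach.*

In particular, the qualitative conclusion of [8] remains true in polygonal rooms, even when there are jams.

### C. Semialgebraic walls: Theorem V.2

Kurdyka and Orro [16] decompose a semialgebraic set into finitely many pieces on which inner and Euclidean distances differ by a factor of at most $1+\eta$. We need a version that controls velocities and uses polynomially many pieces.

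**Lemma V.6.** *Let $(A_t)$ be a semialgebraic family of bounded subsets of $\mathbb R^n$. There is $C$, depending only on the family, such that for all $t$ and $\eta\in(0,1]$, the set $A_t$ is a union of at most $C\eta^{-n(n-1)}$ sets that are $\eta$-straight in $A_t$.*

The next lemma bounds the cost of one jump. Its proof uses Łojasiewicz's retraction by gradient flow.

**Lemma V.7.** *Under (G2), let $\beta=1/(D(6D-3)^{n-1})$. Then $T(x,y)\le C\|x-y\|^\beta$ for all sufficiently close $x,y\in\mathbf S$.*

**Theorem V.2.** *Under (G2), $\mathbf S$ has chain order $\beta/(n^2+1)$.*

**Remark V.1.** The proof uses only (G2), compactness and the properties of the gauge. Taking $\gamma(x,w)=\|w\|$ shows that $\delta$-chain distances converge to the inner distance at a Hölder rate on every compact connected semialgebraic set.

## VI. A Staircase of Discs

This section constructs the instance of Theorem IV.3. Robot 1 must pass a gate that is open only when all the other robots are in exact positions. Each circular wall squares a displacement, so a visible displacement of robot $N$ closes only a tiny stretch of the gate. The grid steps over that stretch. Repeated squaring is the standard source of small Łojasiewicz exponents; see [17].

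Take $\sigma=1$, $F_i=\mathcal B$, $M_i=1$ and $X_i=[-5N,5N]^2$. Let $\nu_k=(1,0)$ for even $k$ and $\nu_k=(0,1)$ for odd $k$. Put $a_1=(0,0)$ and $w_1=(-\frac12,0)$. For $2\le k\le N$, put
$$a_k=a_{k-1}+\nu_k,\qquad o_k=a_k-\tfrac12\nu_k,\qquad w_k=a_k+\tfrac12\nu_k.$$

The wall $W_1$ is the vertical segment with midpoint $w_1$ and half-length $1/100$. For $k\ge2$, the wall $W_k$ is the part of the unit circle about $o_k$ within $1/100$ of $w_k$. The goals are the points $q_1=(0,-3)$ and $q_k=(-4k,-8)$ for $k\ge2$.

The free region $X_i^F$ consists of the points of $X_i$ at distance at least $\frac12$ from every wall and at least $\frac32$ from every $q_j$ with $j\ne i$. Assumption III.1 holds.

Each $w_k$ is the midpoint of an edge of $\mathbb Z^2$, and $a_k$ is the only one of $a_1,\dots,a_N$ on that edge. Hence $\|a_j-w_k\|\ge\sqrt5/2$ for $j\ne k$. Nonconsecutive points $a_j$ are at least $\sqrt2$ apart. For $k\ge2$ and $x_k$ near $a_k$, the distance to $W_k$ is $1-\|x_k-o_k\|$.

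Write $v_k=x_k-a_k$. By these observations there is $r\in(0,1/10)$ such that, when all $\|v_k\|\le r$, membership in $\mathbf S$ is equivalent to
$$\nu_2\cdot v_1\ge0,\qquad \|v_k\|^2+\nu_k\cdot v_k\le0,\qquad \|x_k-x_{k-1}\|\ge1\qquad(2\le k\le N).\tag{6}$$
We call the middle inequality the *disc condition*. It says that $x_k$ lies in the disc with diameter $[a_{k-1},a_k]$. It is satisfied by the displacements
$$P_k(u)=-u\,\nu_{k+1}-2u^2\nu_k,\qquad 0\le u\le\tfrac12 .$$

Let $z$ be a small displacement satisfying the disc condition for $k=N$. Define
$$u_{N-1}=-\nu_N\cdot z\ge0,\qquad u_{k-1}=2u_k^2\quad(3\le k\le N-1).$$
Let $Y(z)$ be the configuration with
$$v_N=z,\qquad v_k=P_k(u_k)\quad(2\le k\le N-1),\qquad v_1=(0,3u_2).$$
Fix $b\in(0,1/20)$ so small that $L=\|P_N(b)\|\le r/2$, and put $x^0=Y(P_N(b))$.

**Lemma VI.1.** *The state $x^0$ is safe, and some safe motion from it brings all robots to their goals. Every safe motion from $x^0$ has $t_1\ge L+3$.*

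**Lemma VI.2.** *Let $\epsilon$ be small and $u=\frac12(\epsilon/3)^{2^{2-N}}$. Some motion from $x^0$ lies in $\mathbf S$ at all multiples of $\epsilon$ and has $t_1\le L+3-u/4$.*

## VII. Proofs

### A. Preliminary

We use four published results.

**(P1)** (Hoffman [18]) For every matrix $A$ there is $H>0$ such that
$$\operatorname{dist}(z,\{x:Ax\ge w\})\le H\max_j(w_j-(Az)_j)_+$$
for every $z$ and every $w$ for which the polyhedron is nonempty.

**(P2)** (Federer [19, Theorem 4.18]) A closed set $A$ has positive reach if and only if, for some $C$, $\operatorname{dist}(y-x,\operatorname{Tan}(A,x))\le C\|y-x\|^2$ for all $x,y\in A$.

**(P3)** (Kurdyka's L-regular decomposition, with parameters [20]) A bounded *L-regular cell* in $\mathbb R$ is a point or a bounded open interval. In $\mathbb R^n$, it is a graph $\{x_n=f(x')\}$ or a band $\{f(x')<x_n<g(x')\}$ over such a cell in $\mathbb R^{n-1}$. Here $f<g$ are semialgebraic $C^1$ functions with bounded differentials. Cells are $C^1$ submanifolds.

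For every semialgebraic family $(A_t)$ of bounded sets, there are finitely many semialgebraic families $(A_t^j)$ and orthogonal maps $U_j$ such that $A_t=\bigcup_jA_t^j$ and every nonempty $U_jA_t^j$ is an L-regular cell. The bound on the differentials is independent of $t$.

**(P4)** (D'Acunto–Kurdyka [21]) Let $f$ be a polynomial on $\mathbb R^n$ of degree at most $m$, where $m\ge2$, and let $f(a)=0$. Then $\|\nabla f\|\ge c|f|^{1-1/R}$ near $a$, with $R=m(3m-3)^{n-1}$.

### B. From grids to chains

*Proof of Lemma V.1:* Iterating (2) shows that $E_{\mathbb G^mv}(\xi)$ is generated by the vectors with coordinates
$$1-e^{-\kappa\min\{k_i,m\}}(1-\tau_i),$$
taken over all grid paths from $\xi$ and all $\tau\in v(\xi^m)$. If $k_i\le m$, then $\tau_i=0$ and this coordinate equals $\Psi(\kappa k_i)$. Otherwise both numbers lie in $[1-e^{-m\kappa},1]$. The two generating sets are thus within Hausdorff distance $e^{-m\kappa}$, and so are their upper sets. ∎

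*Proof of Lemma V.2:* Let $\zeta_i^k$ be a point of $X_i^p$ nearest to $x_i(k\epsilon)$. Let $k_i$ be the first $k$ with $\operatorname{dist}(\zeta_i^k,X_i^G)\le M_i\epsilon+h$. If $t_i$ is finite, then $k_i\le\lfloor t_i/\epsilon\rfloor$. Define
$$\xi_i^k=\zeta_i^{\min\{k,k_i\}},\qquad y_i^k=x_i(\epsilon\min\{k,k_i\}).$$
Since the grid is a product, $\xi^k$ is a node nearest to $y^k$, so $\|\xi^k-y^k\|\le h$.

We check that $y^k\in\mathbf S$. Each $y_i^k$ lies in $X_i^F$. If $k<k_i$ and $k<k_j$, robots $i$ and $j$ are separated because $x(k\epsilon)\in\mathbf S$. If $k\ge k_i$, then $y_i^k$ is within $M\epsilon+2h\le\mu$ of $X_i^G$, and (A2) separates it from all other robots. Hence $\xi^k\in\mathbf S^p$.

On $[k\epsilon,(k+1)\epsilon]$, the velocity $\dot x_i$ lies in the compact convex set $F_i(\zeta_i^k)+l(h+M\epsilon)\mathcal B$. Integrating and adding the two rounding errors gives (1) for $k<k_i$. Thus $(\xi^k)$ is a grid path with parking indices $k_i$. ∎

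*Proof of Lemma V.3:* Choose $y^k\in\mathbf S$ within $h$ of $\xi^k$, with $y^0=x$. By (1), and because $0\in F_i$ for the parked robots,
$$y^{k+1}-y^k\in\epsilon F(y^k)+C(h+\epsilon^2)\mathcal B.$$
So the points $y^k$ form a $C\epsilon$-chain, and by (4) each step has duration at most $\kappa(1+C(\epsilon+h/\epsilon))$.

Visit the points $y^{k_i}$ with finite $k_i$ in increasing order of $k_i$. Use Definition V.1 on each of the at most $N$ stretches, choosing motions within $\epsilon$ of the infimum $T$.

At $y^{k_i}$, let $z$ be obtained by replacing the $i$-th component with a nearest point of $X_i^G$. Then $z\in\mathbf S$ by (A2), and $\|z-y^{k_i}\|\le M\epsilon+2h$. Applying Definition V.1 to one-step chains gives a safe detour to $z$ and back in time $C\epsilon^\theta$. After the last detour the team stops. Adding the times gives (5).

For $t,\lambda\ge0$,
$$\Psi(t+\lambda(1+t))-\Psi(t)\le\lambda(1+t)e^{-t}\le\lambda.$$
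So every vector in the union defining $\operatorname{err}_p(x)$ is within $C(\epsilon^\theta+h/\epsilon)$ of $E^*(x)$. Conversely, that union contains $E^*(x)$ by Lemma V.2 and $\kappa\le\epsilon$. ∎

*Proof of Lemma V.4:* Assume $x\ne y$. The curve $z$ stays within $2\|x-y\|$ of $x$. By (4) and sublinearity, almost everywhere,
$$\gamma(z,\dot z)\le\Big(1+\frac{2l}\rho\|x-y\|\Big)\Big(1+\frac{M\eta}\rho\Big)\gamma(x,y-x).$$
Call the right side $\Lambda$. Then $s\mapsto z(s/\Lambda)$ is a safe motion that reaches $y$ at time $\Lambda$. ∎

### C. Convex obstacles

*Proof of Lemma V.5:* By compactness it suffices to work near one point $a\in\mathbf S$. Let $I=\{j:g_j(a)=0\}$, which we may assume nonempty. For $j\in I$, write
$$g_j(z)=\nabla g_j(a)\cdot(z-a)+\omega_j(z).$$
Then $\nabla\omega_j(a)=0$, and $\omega_j\ge0$ when $g_j$ is convex.

If $j\in I$ and $g_j$ is not convex, (G1) implies that $-\nabla g_j(a)$ is not a nonnegative combination of the gradients indexed by $I$. Apply Farkas' lemma to each such $j$ and add the resulting vectors. This gives $w$ with $\nabla g_j(a)\cdot w\ge0$ for all $j\in I$, strictly for the nonconvex constraints. Hence, for every $z$, the polyhedron
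$$Q(z)=\{x:\nabla g_j(a)\cdot(x-a)+\omega_j(z)\ge0\text{ for all } j\in I\}$$
contains $a+sw$ for large $s$.

Put $V(z)=\max_{j\in I}(-g_j(z))_+$, and let $z'$ be the point of $Q(z)$ nearest to $z$. By (P1), $\|z'-z\|\le HV(z)$, with $H$ independent of $z$.

Choose a closed ball about $a$ on which the constraints outside $I$ are positive and $\|\nabla\omega_j\|\le1/(2H)$ for $j\in I$. If $z$ and $z'$ lie in this ball, then
$$g_j(z')\ge\omega_j(z')-\omega_j(z)\ge-V(z)/2\qquad(j\in I).$$
Thus $V(z')\le V(z)/2$. If $\|z-a\|+2HV(z)$ is less than the radius, all iterates remain in the ball. They converge to a point of $\mathbf S$ within $2HV(z)$ of $z$. ∎

*Proof of Theorem V.1:* Let $x,y\in\mathbf S$, $\delta=\|x-y\|$ and $s\in[0,1]$. Lipschitz continuity of the gradients gives $g_j(x+s(y-x))\ge-Cs(1-s)\delta^2$. By Lemma V.5, there are $K,\delta_0>0$ such that
$$\operatorname{dist}(x+s(y-x),\mathbf S)\le Ks\delta^2\qquad\text{whenever }\delta\le\delta_0.\tag{7}$$
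Letting $s\to0$ verifies (P2) for these pairs. For the other pairs it holds with $C=1/\delta_0$. So $\mathbf S$ has positive reach.

Now let $\delta\le\min\{\delta_0/2,\,1/(16K)\}$. Start with the segment from $x$ to $y$, parametrized by $[0,1]$. At each stage, move the midpoint of every edge to a nearest point of $\mathbf S$. At stage $m$, each edge occupies a parameter interval of length $2^{-m}$.

Suppose that all speeds at stage $m$ are at most $2\delta$. By (7), each midpoint moves by at most $K(2^{1-m}\delta)^2$, so the velocity changes by at most $8K2^{-m}\delta^2$. These changes sum to at most $16K\delta^2\le\delta$, which maintains the speed bound by induction.

The polygons therefore converge uniformly to a $16K\delta$-straight curve. Its dyadic points lie in the closed set $\mathbf S$, so the whole curve does. Applying Lemma V.4 to each step of a $\delta$-chain gives $T(y^0,y^m)\le(1+C\delta)\Lambda$. ∎

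### D. Semialgebraic walls

*Proof of Lemma V.6:* We use induction on $n$. By (P3), we may assume that $A_t$ is an L-regular cell. For $n=1$ it is convex, and one set suffices.

For $n>1$, let $A_t'$ be the base of the cell and $f,g$ its defining functions, with $g=f$ for a graph. Gradients are taken along $A_t'$. The sets
$$A'_{t,w,\eta}=\{x'\in A_t':\|(\nabla f(x'),\nabla g(x'))-w\|\le\eta\}$$
form one semialgebraic family with parameters $(t,w,\eta)$. The gradients are uniformly bounded, so $C\eta^{-2(n-1)}$ choices of $w$ cover $A_t'$. By induction, each of these sets is a union of at most $C\eta^{-(n-1)(n-2)}$ sets that are $\eta$-straight in it.

This gives at most $C\eta^{-n(n-1)}$ subsets of the base. We show that the part of $A_t$ above each one is $C\eta$-straight in $A_t$. Replacing $\eta$ by $\eta/C$ then completes the induction.

Let $x=(x',x_n)$ and $y=(y',y_n)$ lie in such a part, and put $\delta=\|x-y\|$. Let $z$ be an $\eta$-straight curve from $x'$ to $y'$ in the corresponding $A'_{t,w,\eta}$.

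For a band, replace $f$ and $g$ by $(1-\lambda)f+\lambda g$ and $\lambda f+(1-\lambda)g$. Take $\lambda\in(0,\frac12)$ so small that $x$ and $y$ still lie between the two graphs. In both cases, the closed region between the graphs now lies in $A_t$. Along $z$, both gradients remain within $\eta$ of fixed bounded vectors.

Let $\ell(s)=(1-s)x_n+sy_n$, $\varphi=f\circ z-\ell$ and $\psi=\ell-g\circ z$. By the chain rule, $\dot\varphi$ is within $C\eta\delta$ of a constant almost everywhere. Also $\varphi(0),\varphi(1)\le0$.

If $\varphi$ is positive somewhere, then $\dot\varphi$ takes both signs on sets of positive measure, and so $|\dot\varphi|\le2C\eta\delta$ almost everywhere. Otherwise $\varphi_+=0$. Either way $\varphi_+$ is $2C\eta\delta$-Lipschitz, and the same holds for $\psi_+$. The curve
$$(z,\ \ell+\varphi_+-\psi_+)$$
joins $x$ to $y$, stays between the graphs, and is $C\eta$-straight. ∎

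*Proof of Lemma V.7:* Let $R=2/\beta=2D(6D-3)^{n-1}$. First consider a nonempty compact set $Z=\{g_1\ge0,\dots,g_J\ge0\}$ defined in degree at most $D$. Put $f_Z=\sum_j\min\{g_j,0\}^2$, which has a locally Lipschitz gradient.

At any point near $a\in Z$, the value and gradient of $f_Z$ agree with those of a polynomial $\sum_{j\in I}g_j^2$ that vanishes at $a$. There are finitely many such polynomials. So (P4) and compactness give $\|\nabla f_Z\|\ge cf_Z^{1-1/R}$ near $Z$. Along a solution of $\dot z=-\nabla f_Z(z)$ in this neighborhood and outside $Z$,
$$-\frac{d}{ds}f_Z^{1/R}\ge\frac cR\|\dot z\|,\qquad \frac{d}{ds}f_Z\le-c^2f_Z^{2-2/R}.$$

By the first inequality, an orbit starting at $z$ close enough to $Z$ stays in the neighborhood and has length at most $Cf_Z(z)^{1/R}$. By the second, $f_Z$ tends to zero uniformly along these orbits. The flow therefore converges uniformly to a continuous retraction $\pi_Z$ onto $Z$, with
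$$\|\pi_Z(z)-z\|\le Cf_Z(z)^{1/R}.\tag{8}$$

Now let $x\in Z_1$ and $y\in Z_2$, where $Z_1,Z_2$ are sets from (G2), and let $\delta=\|x-y\|$ be small. Disjoint compact sets are at positive distance, so $Z=Z_1\cap Z_2$ is nonempty. Describe $Z$ by both lists of inequalities, so that $f_Z=f_{Z_1}+f_{Z_2}$.

On the segment $[x,y]$ we have $f_Z\le C\delta^2$. By compactness, $x$ is then close to $Z$. Let $O$ be its orbit under the flow of $f_Z$, including the limit point. On $O\cup[x,y]$, both $f_{Z_1}$ and $f_{Z_2}$ are at most $C\delta^2$, and this set lies within $C\delta^\beta$ of $x$. Put
$$\Gamma=\pi_{Z_1}(O)\cup\pi_{Z_2}(O\cup[x,y])\subseteq\mathbf S.$$
Both parts are connected and contain $\pi_Z(x)$, so $\Gamma$ is connected. It contains $x$ and $y$, and by (8) it has diameter at most $C\delta^\beta$.

By Lemma V.6, a fixed finite family of $1$-straight sets covers $\mathbf S$. Their closures are still $1$-straight in $\mathbf S$ by the Arzelà–Ascoli theorem. Since $\Gamma$ is connected, it contains a sequence of boundedly many points from $x$ to $y$ in which consecutive points share one of these closed sets. By Lemma V.4 and (4), each step takes time at most $C\delta^\beta$. ∎

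*Proof of Theorem V.2:* Let $\eta\in(0,1]$. Intersect the sets of Lemma V.6 with cubes of diameter $\eta$. This covers $\mathbf S$ by at most $C\eta^{-n^2}$ pieces, each $\eta$-straight in $\mathbf S$ and of diameter at most $\eta$.

Take a $\delta$-chain $y^0,\dots,y^m$ of duration $\Lambda$. Suppose that $y^j$ and $y^k$, with $j\le k$, lie in one piece. Let $\Lambda_{jk}$ be the duration of the chain between them. We claim that
$$T(y^j,y^k)\le(1+C\eta)\Lambda_{jk}.\tag{9}$$
By Lemma V.4, it suffices to prove the same bound for $\gamma(y^j,y^k-y^j)$. If $\Lambda_{jk}\ge\eta/\rho$, this follows from (4). Otherwise all intermediate points lie within $M\eta/\rho$ of $y^j$, and it follows from sublinearity and (4).

Choose a piece containing $y^0$ and use (9) to travel to the last point of the chain in that piece. Unless the chain has ended, travel to its next point by Lemma V.7, and repeat from there. No piece is chosen twice. Hence
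$$T(y^0,y^m)\le(1+C\eta)\Lambda+C\eta^{-n^2}\delta^\beta.$$
The choice $\eta=\delta^{\beta/(n^2+1)}$ finishes the proof. ∎

### E. The staircase

*Proof of Lemma VI.1:* Let $0\le u<b$, and move $z$ at unit speed along the segment from $P_N(b)$ to $P_N(u)$. We first show that $Y(z)$ performs a safe motion.

Along the segment, $u_k\le2b^2$ for all $k$, and all displacements have norm at most $L$. So (6) applies. Its first condition is clear. The disc conditions hold by the choice of $P_k$ and, for robot $N$, by convexity. For $k\ge3$,
$$\nu_k\cdot(x_k-x_{k-1})=1-u_{k-1}+u_{k-1}=1.$$
Finally, $x_2=(1-2u_2^2,-u_2)$, so
$$\|x_2-(0,y)\|^2\ge1-4u_2^2+(y+u_2)^2\ge1\qquad\text{if }|y|\ge3u_2.\tag{10}$$
Hence $Y(z)\in\mathbf S$.

For the speeds, $|\dot u_{N-1}|\le2(b+u)\le4b$ and $|\dot u_{k-1}|=4u_k|\dot u_k|\le|\dot u_k|$. Every robot other than $N$ therefore has speed at most $12b<1$.

The configuration also stays safe if robot 1 is placed at $(0,y)$ with $-3\le y\le-3u_2$. Indeed, (10) handles robot 2, the horizontal distance to $W_1$ is $\frac12$, and all other constraints on robot 1 hold strictly.

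To bring everyone to the goals, take $u=0$, which leads to $(a_1,\dots,a_N)$. Move robot 1 straight down to $q_1$. Then move the robots $k=2,\dots,N$ in turn along the polygon
$$a_k\to o_k\to(-\tfrac72,-4)\to(-4k,-4)\to q_k.$$
The first edge stays within $\frac12$ of both $o_k$ and $a_k$. It therefore clears $W_k$ and the other walls, since $\sqrt5/2-1/100>1$. The second edge lies on the line $\{(s+\frac12,s):s\in\mathbb R\}$, which is at distance $1/\sqrt2$ from every $w_j$ and more than $\frac32$ from $q_1$. The last two edges are far from the walls, and the whole route stays more than $\frac32$ from the other goals. Both coordinates are nonincreasing along the route, so the distances to the waiting robots never decrease. This motion is safe.

For the lower bound, consider any safe motion from $x^0$. Robot 1 starts at positive height and must reach height zero before its goal. Suppose that this happens before time $L$. All displacements are then at most $2L\le r$, so (6) applies, and $x_1=(s,0)$ with $0\le s\le r$. Thus
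$$1\le\|x_2-x_1\|\le\|x_2-o_2\|+\|o_2-x_1\|\le1-s,$$
which gives $x_1=a_1$.

The only point of the disc with diameter $[a_{k-1},a_k]$ at distance at least $1$ from $a_{k-1}$ is $a_k$. By induction, $x_k=a_k$ for all $k$. Robot $N$ has then covered distance $L$ in less than time $L$, a contradiction. From height zero, robot 1 needs at least $3$ more units of time, so $t_1\ge L+3$. ∎

*Proof of Lemma VI.2:* Follow the safe motion from $x^0$ to $Y(P_N(u))$ constructed above. It takes time
$$(b-u)\sqrt{1+4(b+u)^2}.$$
At $u=0$ this function has value $L$ and derivative $-(1+4b^2)^{-1/2}<-\frac12$. It is therefore at most $L-u/2$ for small $\epsilon$.

At the end of this motion, $2u_2=(2u)^{2^{N-2}}=\epsilon/3$, so robot 1 is at height $3u_2=\epsilon/2$. Wait until the next multiple of $\epsilon$. Then move robot 1 straight down at unit speed and stop at $q_1$, while the others stay still.

At every later sampling time, the height of robot 1 is at most $-\epsilon/2=-3u_2$. The configuration is then safe by the preceding proof. Since $u\ge\sqrt\epsilon/4$ for $N\ge3$, we obtain, for small $\epsilon$,
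$$t_1\le L-\frac u2+\frac{3\epsilon}2+3\le L+3-\frac u4.\qquad ∎$$

### F. Proofs of Theorems IV.1–IV.3

The upper bounds follow from Lemma V.3 together with Theorem V.1 or Theorem V.2. For $n=2N$ and $D=2$, formula (3) gives
$$\frac1\theta=\frac{8N^2+2}9\,81^N\le243^N<2^{8N}.$$

For the lower bound in Theorem IV.1, let a safe motion from $x$ take robot $i$ from outside $X_i^G$ into it. Let $t^*\in(0,\infty)$ be the infimum of $t_i$ over all safe motions from $x$. Every $\tau\in E^*(x)$ has $\tau_i\ge\Psi(t^*)$. Lemma V.2 and $\kappa\le\epsilon-h$ give
$$\operatorname{err}_p(x)\ge\Psi(t^*)-\Psi\big((1-h/\epsilon)t^*\big)\ge t^*e^{-t^*}\,h/\epsilon.$$

For large $p$, the same motion passes through a state $y$ with $\operatorname{dist}(y_i,X_i^G)=M_i\epsilon$. Robot $i$ is already parked at a node nearest to $y$, but its true arrival time from $y$ is at least $\epsilon$. Hence $\operatorname{err}_p(y)\ge\Psi(\epsilon)$. The two estimates together give $\operatorname{err}_p\ge c(\epsilon+h/\epsilon)$.

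For Theorem IV.3, Lemma VI.1 shows that all goals can be reached and that every $\tau\in E^*(x^0)$ has $\tau_1\ge\Psi(L+3)$. Lemmas VI.2 and V.2 give a grid path starting within $h$ of $x^0$ with $\kappa k_1\le L+3-u/4$. Since $L<1$ and $u\ge\frac14\epsilon^{2^{2-N}}$,
$$\operatorname{err}_p(x^0)\ge\frac{e^{-4}u}4\ge\frac{e^{-4}}{16}\,\epsilon^{2^{2-N}}>10^{-3}\,\epsilon^{2^{2-N}}.\qquad ∎$$

## VIII. Conclusion

For fully actuated robots with separated goals, jams among finitely many convex obstacles do not lower the order of convergence of the scheme in [1]. With circular walls, the worst-case order for $N$ discs is $2^{-\Theta(N)}$. The constant in this exponent remains to be determined. It is also open whether the rate for polygonal rooms survives for heading-restricted or nonholonomic robots.
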